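# Steering Monocyclic Population Games by Tuning the Revision Rate under Generic Transition Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study population games in which agents leave the game while they switch strategies. Park showed that lowering their common revision rate restores asymptotic convergence of the Smith dynamics in contractive games. We show that the delays allow this scalar input to do much more. In every nondegenerate monocyclic game with homogeneous payoffs, and for almost all delays, a piecewise constant rate takes the population from any non-Nash state exactly to any interior state in finite time. The class contains all Rock-Paper-Scissors and hypercycle games, so their equilibrium is attained even when it is unstable without delays. The rate is open-loop, depends on the model and the initial state, and may be large. For the non-generic delays $|i-j|$, we prove the result from initial states near a pure state. Examples show that small rates cannot replace large ones, that homogeneity cannot be dropped, and that reaching a prescribed equilibrium can require almost the whole population to be in transition at once.

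## I. Introduction

A robot that takes on a new task must first travel to it, and it does no work on the way. Park [1] built this effect into population games [2]. Agents revise by the Smith protocol [3] at a common rate $\lambda$, and an agent switching from $i$ to $j$ is absent for a time $d_{ij}$. The absences cause oscillations. The algorithm of [1] suppresses them by decreasing $\lambda$, and gives asymptotic convergence to the Nash set in contractive games.

We ask how far rate tuning can go. Without delays, $\lambda$ only changes the speed along a fixed orbit, and Smith orbits can cycle in non-contractive games [2, Ch. 9]. One might therefore expect tuning at best to recover the undelayed behavior. Our main result is that, in a standard class of cyclic games, the delays make the population globally controllable through $\lambda$ alone.

The closest work is [1]. Decreasing rates are also used in [4], against payoff estimation errors. Delayed payoffs are studied in [5] and non-exponential revision clocks in [6]. These convergence results rest on contractivity, passivity or a potential. Cycling can also be countered by changing the learning rule [7] or by controlling the payoffs [8]. Monocyclic games are due to Hofbauer [9] and are a standard source of non-convergence [10]. The idea that delays can make a driftless single-input system accessible appears in the work of Califano, Li and Moog [11], whose criteria concern smooth systems with commensurate delays.

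Our work differs in two respects: **(i)** we keep the payoffs and the protocol of [1] but do not assume contractivity, and **(ii)** we obtain global, exact reachability for a nonsmooth system with a nonnegative input. The results are as follows.

- For nondegenerate homogeneous monocyclic games and generic delays, every interior state is reachable in finite time from every non-Nash state. Near pure states, nondegeneracy is unnecessary and a weaker delay condition suffices, which the delays simulated in [1] satisfy (Theorem 1).
- In non-contractive Rock-Paper-Scissors, converging from a distance requires a definite fraction of the agents to be in transition at some time. Changing the payoffs off the simplex makes it impossible. In an $n$-strategy example, reaching the uniform equilibrium from a pure state requires a fraction $1-3/(2n)$ (Theorem 2).

Section II states the problem. Section III gives the construction and the lower bounds, Section IV works out an example, and Section V concludes. Proofs are in the Appendix.

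*Notation.* There are $n\ge3$ strategies, indexed modulo $n$. We write $e_k$ for the unit vectors, $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the Euclidean norm. The simplex is $\mathbb X=\{x\in\mathbb R^n_+:|x|=1\}$. A state in $\mathbb X$ is *interior* if all its entries are positive.

## II. Problem Description

### A. Monocyclic Population Games

A game is a Lipschitz map $\mathcal F:\mathbb R^n_+\to\mathbb R^n$. Its Nash set $\mathbb{NE}(\mathcal F)$ consists of the states $z\in\mathbb X$ at which every strategy in use has maximal payoff.

**Assumption 1 (Homogeneous and monocyclic).** We have $\mathcal F(cx)=c\mathcal F(x)$ for $c\ge0$, and for every $k$,
$$\mathcal F_{k+1}(e_k)>\mathcal F_k(e_k)\ge \mathcal F_j(e_k)\qquad (j\ne k+1). \tag{1}$$

Condition (1) involves only the pure states. Unlike the usual definition, it permits ties and nonlinear payoffs.

**Assumption 2 (Nondegenerate).** The set $\mathbb{NE}(\mathcal F)$ is finite. For every $z\in\mathbb{NE}(\mathcal F)$ and every $k$, there are $i,j$ in the support of $z$, with $j\neq k$, such that
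$$\liminf_{u\downarrow0}\ \frac{\mathcal F_i(z+ue_k)-\mathcal F_j(z+ue_k)}{u}>0 .$$

**Lemma 1.** *The game $\mathcal F(x)=Ax$ satisfies Assumptions 1 and 2 in each of the following cases:*

*(a) Rock-Paper-Scissors (RPS): $n=3$ and $A_{k+1,k}>A_{kk}>A_{k+2,k}$ for all $k$;*

*(b) the hypercycle game $\mathcal F_k(x)=x_{k-1}$;*

*(c) Lebesgue-almost every matrix satisfying (1).*

*In (a) and (b), the Nash equilibrium is unique and interior.*

**Example 1.** The running example of [1] is the RPS game
$$A=\begin{pmatrix}0&-a&b\\ b&0&-a\\ -a&b&0\end{pmatrix},\qquad a,b>0. \tag{2}$$
Its equilibrium is $z^*=(1/3,1/3,1/3)$. It is contractive only when $a\le b$.

### B. Strategy Revision with Transition Delays

Let $q_{ij}(x)=x_i[\mathcal F_j(x)-\mathcal F_i(x)]_+$. A *rate* is a locally bounded measurable function $\lambda:\mathbb R_+\to\mathbb R_+$, into which we absorb the constant of the Smith protocol. With delays $d_{ij}>0$ for $i\ne j$, the model of [1] is
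$$\dot x_j(t)=\sum_{i\ne j}\lambda(t-d_{ij})\,q_{ij}(x(t-d_{ij}))-\lambda(t)\sum_{i\ne j}q_{ji}(x(t)). \tag{3}$$
Here $x(0)\in\mathbb X$, and terms with a negative time argument are zero. The *active state* $x(t)$ counts the agents who are in the game. The mass traveling to $j$ is
$$y_j(t)=\sum_{i\ne j}\int_{t-d_{ij}}^t\lambda(s)q_{ij}(x(s))\,ds,$$
and $x(t)+y(t)\in\mathbb X$.

**Assumption 3 (Generic delays).** Transitions with different destinations have different delays, and no delay is the sum of two delays.

This excludes finitely many hyperplanes, including the case of exactly symmetric delays. Starting from any travel times $d^0_{ij}$, it holds for $d_{ij}=d^0_{ij}+c_j$ with almost all set-up times $c_j>0$, however small.

We call the delays *aperiodic* if no nontrivial cyclic shift fixes the list $(d_{12},d_{23},\dots,d_{n1})$. Assumption 3 implies this. The delays $|i-j|$ used in [1] are also aperiodic.

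---

**Problem 1.** Call $z\in\mathbb X$ *reachable* from $x(0)$ if some piecewise constant rate, with finitely many pieces and bounded support, gives $x(t)=z$ for all sufficiently large $t$. Determine which states are reachable.

---

## III. Steering by Tuning the Revision Rate

We use short, intense bursts of revision. During a burst agents depart but none arrive, so the active state follows the *departure flow*
$$\frac{d\xi_i}{ds}=-\sum_j q_{ij}(\xi). \tag{4}$$
Write $\phi_s(x)$ for its solution from $x$. The mass sent from $i$ to $j$ is $f_{ij}(x,s)=\int_0^s q_{ij}(\phi_\sigma(x))\,d\sigma$. Both quantities are monotone and bounded in $s$, so they extend to $s=\infty$.

Under Assumption 1, the limit $\phi_\infty(x)$ lies in the set of rest points
$$\mathbb K=\{cz: c\ge0,\ z\in\mathbb{NE}(\mathcal F)\}.$$
From a state $ue_k$, all departures go to $k+1$, and
$$\phi_s(ue_k)=\frac{u}{1+\beta_kus}\,e_k,\qquad \beta_k=\mathcal F_{k+1}(e_k)-\mathcal F_k(e_k)>0. \tag{5}$$

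A *plan* $P$ is a finite list of *pulses* $(t_l,s_l)$, with strictly increasing times $t_l$ and strengths $s_l\in[0,\infty]$. It is *bounded* if every strength is finite.

A plan acts on a *supply* $N(t)$, which is the active state that would be seen if no further revision took place. Formally, $N$ is a nondecreasing $\mathbb R^n_+$-valued function on a half-line containing the pulse times, and is eventually equal to some $N(\infty)\in\mathbb X$. An initial state is a constant supply. Pulse $l$ acts on the state
$$x^l=N(t_l)+\sum_{l'<l}\sum_{i\ne j}f_{ij}(x^{l'},s_{l'})\big(\mathbf 1[t_{l'}+d_{ij}\le t_l]\,e_j-e_i\big). \tag{6}$$
Thus agents who land at the time of a pulse take part in it. The *outcome* of the plan is
$$O(N,P)=N(\infty)+\sum_l\sum_{i\ne j}f_{ij}(x^l,s_l)(e_j-e_i). \tag{7}$$

The next lemma connects this idealization to (3).

**Lemma 2.**

*(a) If $P$ is bounded, then $O(x^0,P)$ is reachable from $x^0$.*

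*(b) For bounded plans with fixed times, $O(N,P)$ is jointly continuous in the strengths, the values $N(t_l)$, and $N(\infty)$.*

*(c) The infinite strengths of any plan can be replaced by finite ones with an arbitrarily small change in the outcome.*

Our first goal is to empty the game. One infinite pulse need not achieve this, since it can leave a nonzero residue in $\mathbb K$. However, a small arrival on a single strategy, followed by a pulse, makes the residue *smaller*.

**Lemma 3.** *Under Assumptions 1 and 2, there are $\epsilon,\kappa>0$ such that*
$$|\phi_\infty(r+ue_k)|\le |r|-\kappa u$$
*for all $r\in\mathbb K$, all $k$, and $0\le u\le\epsilon|r|$.*

A *packet* is the mass that one pulse sends along all transitions with a given delay. Under Assumption 3, it has the form $ue_k$. Call a plan *generic* if no difference of two distinct pulse times equals $\pm d\pm d'\pm d''$, where each of $d,d',d''$ is a delay or zero. The packets of a generic plan land at distinct times, and never at the time of a pulse.

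Because plans are designed in advance, a packet can be *split* at its source. Suppose the pulse $(t,s)$ of a generic plan sends $ue_k$, and let $u=u_1+\dots+u_L$ with $u_l\ge0$ and $u_L>0$. Replace this pulse by $L$ pulses in $(t-\eta,t)$ whose strengths add up to $s$. By the intermediate value theorem, the strengths can be chosen so that the packet lands in successive pieces $u_1e_k,\dots,u_Le_k$, and only the last strength can be infinite. The other packets of that pulse are also cut into pieces. For small $\eta$ no landing crosses a pulse, so every other pulse acts on the same state as before.

---

**Algorithm 1 (Emptying the game).** Given $x^0\notin\mathbb{NE}(\mathcal F)$, start with the single pulse $(1,\infty)$ and repeat the following round.

Let $r_0\in\mathbb K$ be the active state after the last pulse. Let $ue_k$, with $u>0$, be the next packet to land, at time $\tau$. For $l\ge1$, set
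$$u_l=\min\Big\{\epsilon|r_{l-1}|,\ u-\sum_{l'<l}u_{l'}\Big\},\qquad r_l=\phi_\infty(r_{l-1}+u_le_k). \tag{8}$$

1. If $u_1+\dots+u_L=u$ for some $L$, take the least such $L$ and split the packet into these pieces. Add an infinite pulse after each piece lands, before the next landing and before $\tau$. Choose the new times so that the plan stays generic; this excludes finitely many values for each.
2. Otherwise, stop.

---

### A. Reachability Analysis

**Theorem 1.** *Let Assumption 1 hold, and let $z\in\mathbb X$ be interior.*

*(a) Under Assumptions 2 and 3, $z$ is reachable from every $x^0\in\mathbb X\setminus\mathbb{NE}(\mathcal F)$.*

*(b) If the delays are aperiodic, then $z$ is reachable from every state in some neighborhood of $\{e_1,\dots,e_n\}$ in $\mathbb X$. Assumptions 2 and 3 are not needed for this.*

Together with Lemma 1, part (a) gives the following.

**Corollary 1.** *Under Assumption 3, the Nash equilibrium of every RPS game and every hypercycle game is reachable from every initial state.*

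**Remark 1 (Sharpness).** The Nash states must be excluded in (a), since no rate moves them. Also, a positive coordinate of (3) stays positive at all finite times. Hence, under Assumptions 1–3, the reachable set of an interior non-Nash state is exactly the interior of $\mathbb X$. Without delays, it is contained in a single orbit.

The proof uses two further lemmas. Call a supply *sorted* if
$$N(t)=\sum_\alpha u_\alpha e_{k_\alpha}\mathbf 1[\tau_\alpha\le t]$$
for finitely many distinct times $\tau_\alpha$. In such a supply the whole population arrives in single-strategy packets, one at a time. The first lemma approximates a sorted supply. The second sends the packets around the cycle, merges them, and divides them again in the desired proportions.

**Lemma 4.** *Under Assumptions 1–3, Algorithm 1 stops after finitely many rounds. Moreover, there are a time $\tau$, a sorted supply $N$ on $[\tau,\infty)$, and plans $P_L$ from $x^0$ with all pulses before $\tau$, such that the supplies $N_L$ left by $P_L$ converge to $N$ pointwise on $[\tau,\infty]$.*

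**Lemma 5.** *Let Assumption 1 hold and let the delays be aperiodic.*

*(a) Every sorted supply admits a plan with outcome $e_1$.*

*(b) There are plans $Q_z$, indexed by interior $z$, with $O(e_1,Q_z)=z$. Their times and the positions of their infinite strengths do not depend on $z$. Their finite strengths are continuous in $z$, and each pulse acts on a state of the form $ue_k$.*

### B. Lower Bounds

The construction relies on homogeneity, large rates, and a large mass in transition. The next theorem shows that none of these can be removed in general. It covers all rates, including those chosen by feedback.

**Theorem 2.** *Fix any positive delays, and let $d_{\max}$ be the largest. In (a) and (b), let $A$ be the matrix (2) with $a>b$, put*
$$\alpha=\frac{a-b}{2\sqrt{a^2+ab+b^2}},$$
*and suppose $\|x(0)-z^*\|\ge\alpha/12$.*

*(a) In the game $Ax$, if $|y(t)|\le\alpha^2/48$ for all $t$, then*
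$$\|x(t)-z^*\|\ge\alpha/14\quad\text{for all }t. \tag{9}$$
*In particular, (9) holds for every rate bounded by $\alpha^2/(96(a+b)d_{\max})$.*

*(b) There is a smooth game, equal to $Ax$ in a neighborhood of $\mathbb X$, in which (9) holds for every rate.*

*(c) The $n$-strategy game $\mathcal F_i(x)=x_i+6[x_{i-1}-\tfrac23|x|]_+$ satisfies Assumption 1, and the uniform state is one of its Nash equilibria. If $x(0)=e_1$ and $x(t)$ converges to the uniform state, then*
$$\sup_t|y(t)|\ge1-\frac{3}{2n}.$$

For aperiodic delays, the target in (c) is reachable by Theorem 1(b).

## IV. Numerical Example

Take the game (2) with any $a,b>0$, the delays $|i-j|$, and $x(0)=e_3$. By (5), the following plan has outcome $z^*$.

| Time | Strength | State before the pulse | Mass sent | Landing time |
|---|---|---|---|---|
| $0$ | $2/b$ | $e_3$ | $2/3$ to strategy 1 | $2$ |
| $3/2$ | $\infty$ | $e_3/3$ | $1/3$ to strategy 1 | $7/2$ |
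| $2$ | $3/(2b)$ | $2e_1/3$ | $1/3$ to strategy 2 | $3$ |
| $5/2$ | $\infty$ | $e_1/3$ | $1/3$ to strategy 2 | $7/2$ |
| $3$ | $\infty$ | $e_2/3$ | $1/3$ to strategy 3 | $4$ |

For a general interior target $z$, the two finite strengths become $(z_1^{-1}-1)/b$ and $(z_2^{-1}-(z_2+z_3)^{-1})/b$. The arguments of Appendices B and F apply to this family. For any $\eta>0$, they give five rectangular pulses of finite height that bring the population exactly to $z^*$ by time $4+\eta$, whether or not the game is contractive.

## V. Conclusions

Under generic transition delays, the revision rate controls the population globally in nondegenerate homogeneous monocyclic games. For RPS and hypercycle games, this replaces asymptotic convergence by exact arrival and removes contractivity.

The result concerns reachability in the infinite-population model. It does not make an unstable equilibrium stable, and Theorem 1(a) gives no uniform bound on the time or the peak rate. Two questions remain open. Does Theorem 1(a) hold for exactly symmetric delays? Under generic delays, can a Nash equilibrium be approached in every matrix game?

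## Appendix

### A. Proof of Lemma 1

Assumption 1 is immediate in all three cases.

Suppose first that $A$ satisfies (1) and that each column has distinct entries. No pure state is Nash. No state with support $\{k,k+1\}$ is Nash either, since at such a state
$$\mathcal F_{k+1}(z)-\mathcal F_k(z)=z_k(A_{k+1,k}-A_{kk})+z_{k+1}(A_{k+1,k+1}-A_{k,k+1})>0 .$$
Fix an equilibrium with support $I$, and a strategy $k$. The limit condition of Assumption 2 asks for $i,j\in I$ with $j\ne k$ and $A_{ik}>A_{jk}$. If $I\setminus\{k\}$ has at least two elements, such a pair exists because the entries are distinct. Otherwise $I=\{j,k\}$ with $j\ne k+1$, and $i=k$ works. It remains to check that the Nash set is finite.

In (a), every pair of strategies is consecutive, so all equilibria are interior. If there were two, the line through them would meet the boundary of $\mathbb X$ in a further equilibrium. Hence the equilibrium is unique.

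In (c), an equilibrium with support $I$ solves $A_{II}z_I=v\mathbf 1$ and $\mathbf 1^Tz_I=1$ in the unknowns $(z_I,v)$. The determinant of this system is a polynomial in $A$ that is nonzero at the identity matrix. So almost every $A$ has at most one equilibrium per support, and has distinct entries in each column.

In (b), the maximal payoff is positive. At an equilibrium, $z_k>0$ therefore forces $z_{k-1}$ to equal this maximum. Thus $z$ is uniform, and we take $i=k+1$ and $j=k+2$. ∎

### B. Proof of Lemma 2

(a) Put $t_l'=(1+\eta)t_l$. For small $\eta>0$, the number $t'_l-t'_{l'}-d_{ij}$ is positive when $t_{l'}+d_{ij}\le t_l$, and negative otherwise. Choose $h>0$ smaller than the absolute values of all these numbers and smaller than all gaps $t'_{l+1}-t'_l$.

Let $\lambda=s_l/h$ on $[t'_l,t'_l+h)$, and $\lambda=0$ elsewhere. Nobody arrives during these intervals. By induction, $x(t'_l)=x^l$, and the $l$th interval sends exactly the masses $f_{ij}(x^l,s_l)$. Once everyone has landed, the state is (7).

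(b) The vector field in (4) is locally Lipschitz, so $f_{ij}$ is continuous on $\mathbb R^n_+\times[0,\infty)$. The claim follows from (6) and (7).

(c) Replace the last infinite strength by $s$, and let $s\to\infty$. The state on which this pulse acts is unchanged, and its flows converge to their original values. All later strengths are finite, so the outcome converges as in (b). Fix a large $s$ and repeat with the preceding infinite strength. ∎

### C. Proof of Lemma 3

Since $q_{ij}(cx)=c^2q_{ij}(x)$, we have $\phi_\infty(cx)=c\phi_\infty(x)$. We may therefore take $r=z\in\mathbb{NE}(\mathcal F)$. There are finitely many pairs $(z,k)$, so it suffices to find constants for one pair.

Take $i,j$ from Assumption 2. Choose $\gamma>0$ and $0<\epsilon\le1$ such that
$$(\mathcal F_i-\mathcal F_j)(z+ue_k)\ge\gamma u\qquad(0\le u\le\epsilon).$$
Let $C$ be a Lipschitz constant, on $\{|x|\le2\}$, for both $\mathcal F_i-\mathcal F_j$ and the vector field in (4). That field vanishes at $z$. For $\xi(s)=\phi_s(z+ue_k)$, Gronwall's inequality gives
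$$|\xi(s)-\xi(0)|\le(e^{Cs}-1)u .$$
Choose $s_0>0$ with $e^{Cs_0}-1\le\min\{\gamma/(2C),\,z_j/2\}$. On $[0,s_0]$ we then have $\xi_j\ge z_j/2$ and $(\mathcal F_i-\mathcal F_j)(\xi)\ge\gamma u/2$. Since $j\ne k$, we have $\xi_j(0)=z_j$, and so
$$\xi_j(\infty)\le z_j(1-\kappa u),\qquad \kappa=\min\{1,s_0\gamma/4\}.$$

Write $\xi(\infty)=cz'$ with $z'\in\mathbb{NE}(\mathcal F)$. If $z'=z$, then $c\le1-\kappa u$, as required.

Suppose $z'\ne z$. By finiteness, there is $\delta>0$ such that every equilibrium $z'\ne z$ has a coordinate $l$ with $z'_l\ge z_l+\delta$. Decrease $\epsilon$ so that $\epsilon\le\delta/2$. Coordinates decrease along (4), so
$$cz'_l\le z_l+u\le z'_l-(\delta-u).$$
As $z'_l\le1$, this gives $c\le1-(\delta-u)\le1-u\le1-\kappa u$. ∎

### D. Proof of Lemma 4

*Termination.* Since $x^0$ is not Nash, the first pulse sends a mass $m_0>0$. By Lemma 3, a round that treats a packet of mass $u$ lowers the residue's mass by at least $\kappa u$. Hence the treated masses have a finite sum, and at least $m_0$ is in transition after each round.

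Suppose there are infinitely many rounds. Assign generation 1 to the first pulse. Packets, and pulses created by splitting, inherit the generation of their source pulse. The pulses added to treat a packet of generation $g$ have generation $g+1$. Label each packet by the pair (generation, delay), and order the labels lexicographically.

Treating a packet creates finitely many untreated packets, of two kinds:

- packets of the next generation;
- pieces of untreated packets from the same source pulse, which land later and hence have a larger delay.

Both kinds have a larger label than the treated packet. Each label has finitely many predecessors. By induction, only finitely many untreated packets with a given label are ever created.

Let $d_{\min}$ be the smallest delay. Splitting moves no pulse across a landing, so every pulse of generation $g+1$ follows a landing of generation $g$. Packets of generation $g$ therefore land after time $g\,d_{\min}$. It follows that the landing times of the treated packets tend to infinity.

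We always treat the earliest packet, and splitting never postpones a landing. So all the mass in transition after any given round is treated in later rounds. Every tail of the sum of treated masses is then at least $m_0$, a contradiction.

*The limit.* Consider the last round, with packet $ue_k$ landing at $\tau$. All partial sums of the $u_l$ in (8) are less than $u$, so $u_l=\epsilon|r_{l-1}|$ for all $l$. Therefore $r_l\to0$.

To define $P_L$, split the packet into $u_1,\dots,u_L$ and the positive remainder, using windows of length $\eta_L\to0$. Add an infinite pulse after each of the first $L$ pieces. Under $P_L$, the population at time $\tau$ consists of three parts.

1. The active state is $r_L+(u-\sum_{l\le L}u_l)e_k$. It converges to a multiple of $e_k$, which we regard as a packet landing at $\tau$.
2. Each other packet that was in transition keeps its total mass. It lands at its former time or within $\eta_L$ before it.
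3. The added pulses send the mass $\sum_{l\le L}f_{ij}(r_{l-1}+u_le_k,\infty)$ from $i$ to $j$. This is nondecreasing in $L$ and bounded, so it converges. It lands within $\eta_L$ before $\tau+d_{ij}$.

All landing times approach their limits from the left. Thus $N_L$ converges pointwise on $[\tau,\infty]$ to a right-continuous step function $N$.

The limiting times in part 2 are distinct and later than $\tau$. Equal times in part 3 have the same destination, by Assumption 3. It remains to compare parts 2 and 3. Write $\tau=t_{l'}+d'$. A coincidence would mean
$$t_l+d=t_{l'}+d'+d''$$
for a pulse $l$ of the plan at which the algorithm stopped, and delays $d,d''$. Genericity excludes this for $l\ne l'$, and Assumption 3 excludes it for $l=l'$. Hence $N$ is sorted. ∎

### E. Proof of Lemma 5

Put $\sigma_1=0$ and $\sigma_{k+1}=\sigma_k+d_{k,k+1}$ for $1\le k\le n$, and let $D=\sigma_{n+1}$. Define
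$$\Sigma=\{\sigma_1,\dots,\sigma_n\}+D\mathbb Z,\qquad \Delta=\Sigma-\Sigma .$$
These sets are finite modulo $D$. By aperiodicity, $\Sigma+c=\Sigma$ only when $c\in D\mathbb Z$.

Suppose a packet lands on strategy $k$ at time $\tau$ while the game is otherwise empty. By (5), an infinite pulse at that time *relays* all of it to $k+1$. If it is relayed at every landing, it lands on $j$ at the times congruent to $\theta+\sigma_j$ modulo $D$, where $\theta=\tau-\sigma_k$ is its *phase*. *Holding* it for a time $h$ before the pulse increases its phase by $h$. This is allowed provided nothing else lands during the hold.

Call two phases *compatible* if their difference is not in $\Delta$. Such packets never land together. Say that phases are in *general position* if no difference of two of them is in $\Delta+\Delta$. This implies compatibility. Below, every packet is relayed unless stated otherwise.

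*Claim.* Let packets circulate with phases $\theta_1,\dots,\theta_K$ in general position. Let $\theta<\theta'$ both be compatible with these phases, and suppose $[\theta,\theta']$ contains no $\theta_\alpha$ modulo $D$. Then finitely many holds move one further packet from phase $\theta$ to phase $\theta'$, without disturbing the others.

To prove this, let $B=\bigcup_\alpha(\theta_\alpha+\Sigma)$, and let $\vartheta\in[\theta,\theta']$. By general position, $\vartheta+\Sigma$ meets at most one of the sets $\theta_\alpha+\Sigma$. If it were contained in $B$, it would equal that set, since both have $n$ points modulo $D$. Aperiodicity would then give $\vartheta\equiv\theta_\alpha$, which is excluded. Hence $\vartheta+\sigma_k\notin B$ for some $k$.

The set $B$ is closed. By compactness, every sufficiently short subinterval $J$ of $[\theta,\theta']$ has an index $k$ with $(J+\sigma_k)\cap B=\emptyset$. Only finitely many phases in $[\theta,\theta']$ are incompatible with the others, so we can divide it into such closed intervals with compatible endpoints. For each interval in turn, wait until the packet lands on the corresponding $k$, and hold it for the length of that interval. This proves the claim.

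(a) Take the packets of the sorted supply in the order of their first landings $\tau_\alpha$. Hold each for a short positive time, chosen so that:

- nothing else lands during the hold;
- its phase is in general position with the earlier phases;
- none of its later landings occurs at any $\tau_\beta$.

The last two conditions exclude only finitely many short holding times. The third ensures that the first can be met for later packets. All packets now circulate in general position.

If at least two packets remain, pick one, with phase $\theta$. Let $\theta^*$ be the least number above $\theta$ that is congruent to another phase. By the claim, move the packet to $\theta^*-h$ for a small $h>0$. At its next landing, hold it for $h$. The only landing during this hold is that of the packet with phase $\theta^*$, on the same strategy and at the end of the hold. Relay the two together.

The remaining phases are still in general position, so we can repeat until one packet remains. Stop when it lands on strategy 1.

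(b) Choose $\pi_k\in(\sigma_k,\sigma_{k+1})$, for $1\le k\le n$, in general position, and put $\theta_k=\pi_n-\pi_k$. Then
$$0=\theta_n<\theta_{n-1}<\dots<\theta_1<D .$$
Regard the initial state $e_1$ as a main packet with phase 0. For $k=1,\dots,n-1$ in turn, proceed as follows.

1. At a landing of the main packet, release all of it except the mass $z_{k+1}$. If it has mass $u$ and is on strategy $j$, then by (5) the required strength is $(z_{k+1}^{-1}-u^{-1})/\beta_j$.
2. Release the retained mass by an infinite pulse a short time $h$ later. It now has phase $h$.
3. Move it to phase $\theta_k$ by the claim. This is allowed because $[h,\theta_k]$ contains none of $0,\theta_1,\dots,\theta_{k-1}$ modulo $D$.

The main packet ends with mass $z_1=z_{n+1}$. Stop all pulses at a later time congruent to $\pi_n$ modulo $D$. At that time the packet with phase $\theta_k$ is traveling to $k+1$ and has mass $z_{k+1}$. The outcome is therefore $z$. Only the strengths in step 1 depend on $z$, and they do so continuously. ∎

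### F. Proof of Theorem 1

(b) By cyclic relabeling, it suffices to treat $e_1$. Let $\mathbb B$ be a closed Euclidean ball of radius $\delta$ about $z$ in the affine hull of $\mathbb X$, small enough to consist of interior states.

Consider the plans $Q_w$, for $w\in\mathbb B$. Replace their infinite strengths by finite constants, from last to first. At each replacement the earlier pulses are unchanged, so the pulse being replaced still acts on a state $ue_k$. By (5), its flows are jointly continuous in $(u,s)\in[0,1]\times[0,\infty]$. The later strengths are finite and continuous in $w$. Hence the outcome is continuous in $(w,s)$ on the compact set $\mathbb B\times[0,\infty]$, and it converges uniformly in $w$ as $s\to\infty$.

We obtain bounded plans $\tilde Q_w$, with fixed times and strengths continuous in $w$, such that $\|O(e_1,\tilde Q_w)-w\|\le\delta/2$ on $\mathbb B$. By Lemma 2(b) and compactness, $e_1$ has an open neighborhood $U$ in $\mathbb X$ such that
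$$\|O(x^0,\tilde Q_w)-w\|\le\delta\qquad(x^0\in U,\ w\in\mathbb B).$$
For $x^0\in U$, the continuous map $w\mapsto z+w-O(x^0,\tilde Q_w)$ sends $\mathbb B$ into itself. Brouwer's theorem gives a fixed point, at which $O(x^0,\tilde Q_w)=z$. By Lemma 2(a), $z$ is reachable from $x^0$.

(a) Let $U$ be as above, and take $P_L$, $N_L$ and $N$ from Lemma 4. Lemmas 5(a) and 2(c) give a bounded plan $P$ with $O(N,P)\in U$. By Lemma 2(b), $O(N_L,P)\in U$ for large $L$.

Thus $P_L$ followed by $P$ is a plan from $x^0$ with outcome in $U$. By Lemma 2(c) and 2(a), some state in $U$ is reachable from $x^0$. Wait until nobody is in transition, and then apply part (b). ∎

### G. Proof of Theorem 2

(a) Put $w=x+y-z^*$, $m=|y|$ and $p=Ax$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $R=\sqrt{a^2+ab+b^2}$. The matrix $A$ commutes with $\Pi$. For $v\perp\mathbf 1$, it satisfies $\|Av\|=R\|v\|$ and $v^TAv=\alpha R\|v\|^2$. Since $\Pi p=A(w-\Pi y)$,
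$$\|\Pi p\|\le R(\|w\|+m),\qquad w^Tp\ge R\|w\|(\alpha\|w\|-m).$$

From (3), $\frac{d}{dt}\frac12\|w\|^2=\lambda G$, where
$$G=\sum_{i<j}x_{l(i,j)}(p_j-p_i)(w_j-w_i)$$
and $l(i,j)$ is an index in $\{i,j\}$ with the lower payoff. We have $|x_l-1/3|\le\|w\|+m$, and $\sum_{i<j}(v_j-v_i)(v'_j-v'_i)=3(\Pi v)^T\Pi v'$ for all $v,v'$. The Cauchy–Schwarz inequality then gives
$$G\ge w^Tp-3(\|w\|+m)\|\Pi p\|\|w\|\ge R\|w\|\big(\alpha\|w\|-m-3(\|w\|+m)^2\big).$$

Suppose $\alpha/24\le\|w\|\le\alpha/12$. Then $m\le\alpha\|w\|/2\le\|w\|/4$, because $\alpha<1/2$. Hence
$$G\ge\alpha R\|w\|^2\Big(1-\frac12-\frac{25}{64}\Big)>0 .$$
So $\|w\|$, which starts at or above $\alpha/12$, never falls below that value. Consequently,
$$\|x-z^*\|\ge\|w\|-m\ge\frac{\alpha}{12}-\frac{\alpha}{96}>\frac{\alpha}{14}.$$
For the last assertion, all payoffs lie in $[-a,b]$, so $\sum_{i,j}q_{ij}\le2(a+b)$. Thus $m\le2(a+b)d_{\max}\sup\lambda$.

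(b) Choose a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,\alpha^2/96]$ and 0 on $[\alpha^2/48,\infty)$. Let $\mathcal F(x)=\chi(1-|x|)Ax$. Nobody departs while $m\ge\alpha^2/48$, so $m\le\alpha^2/48$ at all times. Every trajectory of this game is also a trajectory of the game $Ax$, with the rate $\lambda(t)\chi(m(t))$. Part (a) now applies.

(c) The game is Lipschitz and homogeneous. At $e_k$, strategy $k$ earns 1, strategy $k+1$ earns 2, and the others earn 0. At the uniform state all payoffs are equal.

Put $c=\inf_t|x(t)|$ and $M(t)=\max_ix_i(t)$. Whenever $M<2c/3$, we have $\mathcal F(x)=x$, so nobody leaves a most popular strategy. Thus $\dot M\ge0$ at almost all such times. Since $M(0)=1$, it follows that $M\ge2c/3$ at all times. Convergence to the uniform state forces $2c/3\le1/n$, and hence $\sup_t|y(t)|=1-c\ge1-3/(2n)$. ∎
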